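# On the Limits of Transitions-Only Bounds on Loss due to Shallow Planning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Planning in an MDP with a shorter horizon than the one used for evaluation incurs a loss, which Jiang, Singh and Tewari [2016] bounded using structural parameters. Several of their parameters depend on the transitions alone. We ask how close any bound of this kind can come to the quantity it controls, the largest loss over all reward functions. Let $H=1/(1-\gamma)$ be the planning horizon, $T>H$ the evaluation horizon, and $\delta>0$ the action variation. We give a bound, computable by linear programming, that overestimates by a factor of at most $2T(1+\gamma\delta H)$. The worst-case factor for the action-variation bound is larger by order $\min(H,1/\delta)\min(T,1/\delta)$. Our main result is that little more is possible. For all fixed rational values of the parameters, with the number of actions unrestricted, no polynomial-time bound achieves the factor $\frac12T(1+\gamma\delta H)$ unless P = NP. For two actions, unrestricted action variation and large $T\ge 2H$, we prove hardness for a factor of order $H\sqrt T/\log^{3/2}T$.

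## 1 Introduction

A planner can save computation by using a smaller discount factor than the one under which its policy will be judged. Jiang, Singh and Tewari [2016] call this *shallow planning*, and bound the resulting loss by properties of the rewards, of the transitions, and of both together. The transitions-only bounds are the ones available when an environment is known but the task is not, since they certify a horizon for every reward function at once.

Some of these bounds are tight, in the sense that they are attained by some MDP with the given parameter values. This leaves open whether a better parameter could be accurate on *every* MDP. In this paper we compare a bound with the worst loss over rewards for the transitions at hand, and determine within a factor of four the best ratio achievable in polynomial time, assuming P ≠ NP.

We first introduce a parameter that bounds the worst loss from both sides. We then show that no efficiently computable parameter has a substantially better ratio. For example, for any fixed rational horizons $H<T$, it is NP-hard to distinguish two kinds of environment with rewards in $[0,1]$. In the first, even a myopic planner loses at most $1$, whatever the rewards. In the second, some reward function makes a planner with horizon $H$ lose at least $(T-H)/2$.

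The reduction stores an early decision in the state and repeatedly masks it. An agent that has a solution to a hard constraint problem can preserve the decision, but can rarely reverse it to its advantage. If no good solution exists, the masks erase the decision.

## 2 Setting & Notation

States $S$ and actions $A$ are finite, $P_{s,a}$ is the next-state distribution (a row vector), and rewards are functions $R:S\times A\to[0,1]$. Policies are deterministic and stationary unless stated otherwise. A policy $\pi$ has transition matrix $P^\pi$, reward vector $R^\pi$, and value $V^\pi_\gamma=(I-\gamma P^\pi)^{-1}R^\pi$. It is *$\gamma$-optimal* if it attains the optimal value $V^*_\gamma$ in every state. We write $\kappa_\gamma=\max V^*_\gamma-\min V^*_\gamma$.

The planner uses discount factor $\gamma$ and is evaluated with $\beta$, where $0\le\gamma<\beta<1$. The *action variation* is
$$\delta=\max_{s,a,b}\|P_{s,a}-P_{s,b}\|_{\rm TV},$$
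which is $\delta_P/2$ in the notation of Jiang *et al.* [2016]. We use the horizons
$$H=\frac1{1-\gamma},\quad T=\frac1{1-\beta},\quad H_\delta=\frac1{1-\gamma(1-\delta)},\quad T_\delta=\frac1{1-\beta(1-\delta)}.$$
Within a factor of two, $H_\delta$ is $\min(H,1/\delta)$ and $T_\delta$ is $\min(T,1/\delta)$.

**Definition 1** (Worst loss)**.**
$$\Lambda_\gamma(P)=\sup_R\ \max_{\pi\ \gamma\text{-optimal for }R}\ \|V^*_\beta-V^\pi_\beta\|_\infty .$$
*A* transitions-only bound *is a function $U$ with $U(P)\ge\Lambda_\gamma(P)$. It has* ratio *$\alpha$ on a class of transition functions if $U(P)\le\alpha\Lambda_\gamma(P)$ throughout the class.*

Tie-breaking does not affect $\Lambda_\gamma$. If $\pi$ is $\gamma$-optimal for $R$, it is the only $\gamma$-optimal policy for $(1-\epsilon)R(s,a)+\epsilon\mathbf 1\{a=\pi(s)\}$, and we may let $\epsilon\to0$. In computational statements, $P$ is given as an explicit table of rationals.

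Theorem 2 of Jiang *et al.* [2016] bounds the loss by $(\beta-\gamma)\delta T_\delta T\kappa_\gamma$. Since $\kappa_\gamma\le H$, it yields the transitions-only bound
$$B=(\beta-\gamma)\,\delta\,T_\delta\,HT. \tag{1}$$
The ratio that we will show to be essentially optimal is
$$\Gamma=T(1+\gamma\delta H)=HT/H_\delta .$$

We need one decomposition from their analysis. Let $N^\pi=(I-\beta P^\pi)^{-1}$ and
$$F^\pi=N^\pi P^\pi=\sum_{k\ge1}\beta^{k-1}(P^\pi)^k .$$

**Lemma 1.** *If $\pi$ is $\gamma$-optimal and $V=V^*_\gamma$, then for every policy $\pi'$,*
$$V^{\pi'}_\beta-V^\pi_\beta\le(\beta-\gamma)(F^{\pi'}-F^\pi)V,$$
*with equality if $\pi'$ is also $\gamma$-optimal.*

*Proof.* The Bellman inequality gives $R^{\pi'}\le(I-\beta P^{\pi'})V+(\beta-\gamma)P^{\pi'}V$, with equality for $\gamma$-optimal policies. Multiplying by $N^{\pi'}\ge0$ gives $V_\beta^{\pi'}\le V+(\beta-\gamma)F^{\pi'}V$. Subtract the corresponding equality for $\pi$. □

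## 3 A Parameter that Bounds Loss from Both Sides

### 3.1 Action Influence

Action variation measures the effect of an action on the next state. The following parameter measures its accumulated effect when all later actions are chosen at random. Let $P^0$ be the transition matrix of the uniformly random policy.

**Definition 2** (Action influence)**.** *Let $\mathcal V=\{V\in\mathbb R^S: 0\le V(s)-\gamma P_{s,a}V\le1\text{ for all }s,a\}$, and*
$$\chi=\max_{s,a,b}\ \max_{V\in\mathcal V}\ (P_{s,a}-P_{s,b})(I-\beta P^0)^{-1}V .$$

The set $\mathcal V$ is a nonempty polytope in $[0,H]^S$, so $\chi$ is computed by $|S||A|^2$ linear programs.

**Theorem 1** (Two-sided bound)**.** *For every reward function, the loss of a $\gamma$-optimal policy is at most $(\beta-\gamma)\chi\,(1+\gamma\delta\kappa_\gamma)(2T-T_\delta)$. Moreover,*
$$(\beta-\gamma)\chi\ \le\ \Lambda_\gamma(P)\ \le\ (2-T_\delta/T)\,\Gamma\cdot(\beta-\gamma)\chi .$$

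*Proof.* Given $V$, put $W=(I-\beta P^0)^{-1}V$. Since $V+\beta P^0W=W$, we have $(I-\beta P^\pi)(F^\pi V-P^0W)=(P^\pi-P^0)W$. Hence
$$F^\pi V=P^0W+N^\pi(P^\pi-P^0)W. \tag{2}$$
Define nonnegative vectors
$$A^+(s)=\max_aP_{s,a}W-(P^0W)(s),\qquad A^-(s)=(P^0W)(s)-\min_aP_{s,a}W .$$
Then $\chi$ is the maximum of $\|A^++A^-\|_\infty$ over $V\in\mathcal V$.

For the lower bound, take a maximizing $V$ and set $R(s,a)=V(s)-\gamma P_{s,a}V$. Every policy then has $\gamma$-value $V$ and is $\gamma$-optimal. Let $\pi^+$ and $\pi^-$ attain the maximum and the minimum above. By Lemma 1 and (2),
$$V^{\pi^+}_\beta-V_\beta^{\pi^-}=(\beta-\gamma)(N^{\pi^+}A^++N^{\pi^-}A^-)\ge(\beta-\gamma)(A^++A^-).$$

For the upper bound, take any $R$, a $\gamma$-optimal $\pi$, a $\beta$-optimal $\pi'$, and $V=V^*_\gamma$. For all $s,a$,
$$0\le V(s)-\gamma P_{s,a}V=R(s,\pi(s))+\gamma(P_{s,\pi(s)}-P_{s,a})V\le G,$$
where $G=1+\gamma\delta\kappa_\gamma$. So $V/G\in\mathcal V$, and $A^++A^-\le G\chi$ in every state.

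Let $\mu_t,\mu'_t$ be the state distributions at time $t$ under $\pi,\pi'$ from a common start $s$. The two trajectories can be coupled to separate with probability at most $\delta$ per step. Therefore
$$\sum_{s'}\max\{\mu_t(s'),\mu_t'(s')\}=1+\|\mu_t-\mu'_t\|_{\rm TV}\le2-(1-\delta)^t .$$
By (2),
$$\big((F^{\pi'}-F^\pi)V\big)(s)\le\sum_{t\ge0}\beta^t(\mu'_tA^++\mu_tA^-)\le G\chi\,(2T-T_\delta).$$
Lemma 1 gives the first claim, and $\kappa_\gamma\le H$ gives the upper bound on $\Lambda_\gamma$. □

### 3.2 Comparison with Action Variation

**Proposition 1.** *Over transition functions with action variation $\delta>0$, the supremum of $B/\Lambda_\gamma(P)$ lies between $H_\delta T_\delta\Gamma$ and $4H_\delta T_\delta\Gamma$.*

The proof is in Appendix A.1. Theorem 1 thus improves the ratio of (1) by a factor of order $H_\delta T_\delta$. The smaller of the two bounds keeps the guarantees of both.

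## 4 Hardness of Further Improvement

The ratio $\Gamma$ is still large: it is at least $T$, however weak the actions are. We now show that this cannot be avoided. Let
$$\theta=\frac{1-\gamma}{1-\beta\gamma}=\frac1{1+\gamma H/T}\in(\tfrac12,1].$$

**Theorem 2** (Hardness)**.** *Fix rationals $0\le\gamma<\beta<1$, $\delta\in(0,1]$ and $\xi\in(0,1)$. Given $P$ with action variation exactly $\delta$, it is NP-hard to distinguish between*

1. *$\Lambda_\gamma(P)\ge(1-\xi)\,\theta B$, and*
2. *$\Lambda_{\gamma'}(P)\le(1+\xi)\dfrac{(\beta-\gamma')\,\delta\,T_\delta}{1-\gamma'(1-\delta)}$ for every $\gamma'\in[0,\beta)$. In particular, $\Lambda_\gamma(P)\le(1+\xi)B/\Gamma$.*

*The number of actions is a constant depending on $\gamma,\beta,\delta,\xi$.*

**Corollary 1.** *Fix $\gamma,\beta,\delta$ as above. On transition functions with action variation $\delta$, the ratio $(2-T_\delta/T)\Gamma<2\Gamma$ is achievable in polynomial time. Unless P = NP, no ratio below $\theta\Gamma$ is achievable, and $\theta\Gamma>\Gamma/2$.*

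*Proof.* The first claim is Theorem 1. A bound with ratio $\alpha<\theta\Gamma$ separates the two cases of Theorem 2 once $\alpha(1+\xi)<(1-\xi)\theta\Gamma$. □

When $\delta T\to0$ and $H/T\to0$, both thresholds are $(1+o(1))T$, so the constant is sharp in that regime. The table evaluates the formulas, rounded, at $\beta=0.995$ and $\gamma=0.9$.

| $\delta$ | Ratio of (1) is at least | Ratio of Theorem 1 | NP-hard below |
|---|---|---|---|
| 1 | 2,000 | 3,990 | 1,914 |
| 0.1 | 19,139 | 742 | 364 |
| 0.001 | 333,611 | 235 | 193 |

**Corollary 2.** *For fixed rationals $0\le\gamma<\beta<1$, it is NP-hard to distinguish $\Lambda_\gamma(P)\ge(T-H)/2$ from the case where $\Lambda_{\gamma'}(P)\le1$ for all $\gamma'\in[0,\beta)$.*

*Proof.* Take $\delta=1$, so that $B=T-H$. Choose $\xi$ with $(1-\xi)\theta\ge\frac12$ and $(1+\xi)\beta\le1$. □

To prove Theorem 2 we first describe a masking operation and a pair of reward sequences, and then combine them in an MDP.

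### 4.1 Masking

A *Label Cover* instance is a bipartite graph on $X\cup Y$ without isolated vertices, with a map $p_{xy}:[K]\to[K]$ on each edge. Its *value* is the maximum, over labelings $\ell:X\cup Y\to[K]$, of the fraction of edges with $p_{xy}(\ell(x))=\ell(y)$.

**Fact 1** ([Arora and Safra, 1998; Arora *et al.*, 1998; Raz, 1998])**.** *There is an absolute constant $C$ such that, for every $\eta\in(0,\frac12]$ and some $K\le\eta^{-C}$, it is NP-hard to distinguish instances of value $1$ from instances of value at most $\eta$.*

By duplicating labels we may take $K$ to be a power of two. A *challenge* is the endpoint $x\in X$ of a uniformly random edge.

Fix an integer $q\ge2$. A *record* is a pair $(h,c)$. Here $c\in\mathbb Z_q$, and $h$ is a list whose entries are blanks or pairs $(y,w)$ with $y\in Y$ and $w:[K]\to\mathbb Z_q$.

**Definition 3** (Masking step)**.** *To mask $(h,c)$ at $x\in X$ with label $a\in[K]$, draw a uniform neighbor $y$ of $x$ and an independent uniform $w:[K]\to\mathbb Z_q$. Append $(y,w)$ to $h$, and replace $c$ by $c+w(p_{xy}(a))$.*

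The new record contains neither $x$ nor $a$. What masking does depends on the value of the instance.

**Lemma 2** (Value 1: masking preserves)**.** *Let $\ell$ satisfy every edge, and define the* message *of a record by*
$$m(h,c)=c-\sum_{(y,w)\text{ in }h}w(\ell(y)).$$
*Masking at $x$ with label $\ell(x)$ preserves the message. Masking with any label turns a message other than $1$ into $1$ with probability at most $1/q$.*

*Proof.* The message changes by $w(p_{xy}(a))-w(\ell(y))$. Given $y$, this is zero if $p_{xy}(a)=\ell(y)$, and uniform on $\mathbb Z_q$ otherwise. □

**Lemma 3** (Small value: masking erases)**.** *Suppose the value is at most $\epsilon^2/q$. Take any $f:X\to[K]$ and $g:X\to\mathbb Z_q$. For a uniform edge $(x,y)$ and an independent uniform $w$, let $c'=g(x)+w(p_{xy}(f(x)))$. Then the law of $(y,w,c')$ is within total variation $\epsilon$ of the law in which $c'$ is uniform and independent of $(y,w)$.*

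*Proof.* Let $\omega_y=\max_b\Pr[p_{xy}(f(x))=b\mid y]$. Labeling $X$ by $f$ and each $y$ by a maximizing $b$ shows that $\mathbb E\,\omega_y\le\epsilon^2/q$.

Draw two independent neighbors of $y$ and use the same $w$ for both. Their projected labels agree with probability at most $\omega_y$. When the labels differ, the two values of $c'$ agree with probability $1/q$ over $w$. Hence
$$\mathbb E_{y,w}\sum_c\Big(\Pr[c'=c\mid y,w]-\frac1q\Big)^2=\mathbb E_{y,w}\sum_c\Pr[c'=c\mid y,w]^2-\frac1q\le\frac{\epsilon^2}q .$$
By Cauchy–Schwarz, the expected $\ell_1$ distance from uniform is at most $\epsilon$. □

### 4.2 Early and Late Rewards

Message $1$ will be paid late, and all other messages early. We state this for general discount factors $0\le\lambda<\lambda'<1$, because Section 5 uses it again. Choose $\zeta$ and integers $L\ge1$ and $q$ with
$$0<\zeta\le1-\lambda,\qquad \frac{(\lambda')^{L+1}}{1-\lambda'}\le\zeta,\qquad q>\frac{L}{\zeta(1-\lambda')}. \tag{3}$$
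Put $d_t=1-(1+\lambda)\lambda^t-\zeta\mathbf 1\{t=0\}\in[-1,1]$, with $0^0=1$, and
$$r_t(1)=\max(d_t,0),\qquad r_t(m)=\max(-d_t,0)\quad\text{for }m\ne1 .$$

For a random sequence $\mathbf m=(m_0,\dots,m_L)$ in $\mathbb Z_q$, let $J_\sigma(\mathbf m)=\mathbb E\sum_{t=0}^L\sigma^tr_t(m_t)$. Call $\mathbf m$ *admissible* if
$$\Pr[\exists t<L:\ m_t\ne1,\ m_{t+1}=1]\le L/q .$$
Write $\mathbf 0$ and $\mathbf 1$ for the constant sequences.

**Lemma 4.** *Let $\mathbf m$ be admissible.*

(a) *If $m_0=1$, then $J_\lambda(\mathbf m)<J_\lambda(\mathbf 0)$.*

(b) *If $m_0=0$, then $J_{\lambda'}(\mathbf 1)-J_{\lambda'}(\mathbf m)\ge\dfrac{\lambda'-\lambda}{(1-\lambda')(1-\lambda\lambda')}-3\zeta$.*

The proof is a calculation with geometric series, given in Appendix A.2.

### 4.3 Proof of Theorem 2

**Constants.** Use Section 4.2 with $(\lambda,\lambda')=(\gamma,\beta)$. Choose $\zeta\in(0,1-\gamma]$ with $3\zeta\le\xi(\beta-\gamma)T/(1-\beta\gamma)$, and then $L$ and $q$ satisfying (3). Put $\epsilon=\xi\delta/(4T^3)$, and take a Label Cover instance from Fact 1 with $\eta=\epsilon^2/q$. None of the constants depends on the size of the instance.

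**Transitions.** A state is a pair $(z,x)$ with $x\in X$. Its *core* $z$ is a hub, a sink, or a record $(h,c)$ with $1\le|h|\le L$. Actions are pairs $(a,i)\in[K]\times\{0,1\}$. The core moves as follows.

- From the hub, with probability $\delta$ it becomes the result of masking the record $(\emptyset,i)$ at $x$ with label $a$. Otherwise it stays at the hub.
- A record with $|h|<L$ is masked at $x$ with label $a$ with probability $\delta$. Otherwise a blank is appended to $h$ and $c$ is unchanged.
- A record with $|h|=L$ moves to the sink, and the sink stays in place.

After every move, $x$ is replaced by a fresh independent challenge.

The number of states is $O\big(q|X|(|Y|q^K+1)^L\big)$, so the construction takes polynomial time. Actions matter only on an event of probability $\delta$. At the hub, $(a,0)$ and $(a,1)$ lead to disjoint sets of records on that event. The action variation is therefore exactly $\delta$.

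**Value 1 gives case 1.** Fix a satisfying labeling $\ell$. Pay $\delta\,r_0(i)$ for action $(a,i)$ at the hub, $r_{|h|}(m(h,c))$ at a record, and $0$ at the sink.

Suppose the agent takes $(a,i)$ at $(\mathrm{hub},x)$, leaves the hub on that step, and then follows $\pi$. Let $\mathbf m^\pi_{x,a,i}$ be the resulting sequence of messages, with $m_0=i$. It is admissible by Lemma 2 and a union bound. For $\sigma\in\{\gamma,\beta\}$, the action value is
$$Q^\pi_\sigma\big((\mathrm{hub},x),(a,i)\big)=\delta J_\sigma(\mathbf m^\pi_{x,a,i})+\sigma(1-\delta)\,\mathbb E_{x'}V^\pi_\sigma(\mathrm{hub},x'). \tag{4}$$
The last term does not depend on the action.

Let $\pi$ be $\gamma$-optimal. Answering every challenge according to $\ell$ preserves the message, and $\pi$ does at least as well as this from every state. So $J_\gamma(\mathbf m^\pi_{x,\ell(x),0})\ge J_\gamma(\mathbf 0)$. By Lemma 4(a), every action with $i=1$ is strictly worse. Thus $\pi$ chooses $i=0$ at every hub state.

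Let $\pi'$ always play $(\ell(x),1)$, which produces the sequence $\mathbf 1$. Averaging (4) over $x$ shows that the mean $\beta$-value of a policy at the hub is $\delta T_\delta$ times its mean $J_\beta$. By Lemma 4(b),
$$\Lambda_\gamma(P)\ge\mathbb E_x\big(V^{\pi'}_\beta-V^\pi_\beta\big)(\mathrm{hub},x)\ge\delta T_\delta\Big(\frac{(\beta-\gamma)T}{1-\beta\gamma}-3\zeta\Big)\ge(1-\xi)\theta B .$$

**Value at most $\eta$ gives case 2.** Fix a start state and any two sequences of deterministic decision rules. We claim that their state distributions satisfy
$$\|\mu_k-\mu'_k\|_{\rm TV}\le\delta(1-\delta)^{k-1}+2(k-1)\epsilon\qquad(k\ge1). \tag{5}$$

From time $1$ on, the challenge is independent of the core and of the past. So it suffices to compare the cores, and under each sequence of rules the cores form a time-inhomogeneous Markov chain.

Define an *ideal* kernel on cores by making each masking step set $c$ to a fresh uniform value. This kernel does not depend on the actions. Given the current core, a decision rule chooses the label as a function $f(x)$. The value being masked is also a function $g(x)$, which is constant except at the hub. By Lemma 3, each row of the true kernel is within $\epsilon$ of the ideal row. Replacing the $k-1$ transitions after time $1$ by ideal ones thus changes each of the two laws by at most $(k-1)\epsilon$.

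Now couple the two idealized processes using the same randomness. They leave the hub together and always have the same list $h$. At time $1$ their cores differ with probability at most $\delta$. Cores that agree continue to agree. Cores that differ coalesce at the next masking step or at the sink, which happens with probability at least $\delta$ per step. This proves (5).

Take any $R$, any $\gamma'\in[0,\beta)$, a $\gamma'$-optimal $\pi$, and a $\beta$-optimal $\pi'$. Substituting $V=\sum_{j\ge0}(\gamma')^j(P^\pi)^jR^\pi$ in Lemma 1 gives
$$V^{\pi'}_\beta-V^\pi_\beta\le(\beta-\gamma')\sum_{k\ge1,\ j\ge0}\beta^{k-1}(\gamma')^j\big[(P^{\pi'})^k(P^\pi)^j-(P^\pi)^{k+j}\big]R^\pi .$$
Each row of the bracket is a difference of two distributions covered by (5) at time $k+j$, and $R^\pi$ takes values in $[0,1]$. The double sum is therefore at most
$$\frac{\delta T_\delta}{1-\gamma'(1-\delta)}+2\epsilon\sum_{k,j\ge0}(k+j)\beta^{k+j}\le\frac{\delta T_\delta}{1-\gamma'(1-\delta)}+4\epsilon T^3 .$$
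The first term is at least $\delta$, and $4\epsilon T^3=\xi\delta$. This gives case 2. □

## 5 Two Actions

The number of actions in Theorem 2 grows with the horizons, whereas the examples and experiments of Jiang *et al.* [2016] have two. Much of the hardness remains in that case.

**Theorem 3.** *There are absolute constants $C_1,T_0$ with the following property. Fix rational $\gamma,\beta$ with $T\ge\max(2H,T_0)$. For transition functions with two actions and unrestricted action variation, it is NP-hard to distinguish*
$$\Lambda_\gamma(P)\ge T/6\qquad\text{from}\qquad\Lambda_\gamma(P)\le C_1\sqrt T(\log T)^{3/2}/H .$$

The agent now spells its label one bit at a time. A partly spelled label is visible in the state, so we make spelling infrequent by inserting waiting periods. Long waits, however, prolong the effect of the first decision. Balancing these two effects gives the square root. The proof is in Appendix A.3.

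Unless P = NP, the best polynomial-time ratio for two actions in this range is thus between $\Omega(H\sqrt T/\log^{3/2}T)$ and $2HT$. We do not know its exact dependence on $T$.

## 6 Related Work

Petrik and Scherrer [2009] bounded the loss from a reduced discount factor using the reward range alone, and Jiang *et al.* [2015] traded this loss against model error. The closest work is that of Jiang *et al.* [2016]. The setting, action variation, Lemma 1 and the coupling estimate in Theorem 1 are theirs. Their tightness result for action variation concerns one formula on one family of MDPs, while Theorem 2 concerns every efficiently computable transitions-only bound.

Lefebvre and Durand [2025] refine action variation by restricting it to the actions on which the shallow and deep optimal policies disagree. This refinement depends on the rewards, and it leaves $\delta$ unchanged on the example in Appendix A.1. Wang *et al.* [2022] and Boone [2023] relate discounted and average-reward optimality through bias spans, which also depend on the rewards. Our hardness results do not apply to bounds that see the rewards: once $R$ is given, the loss of a planned policy can be computed exactly.

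The rewards in the lower bound of Theorem 1 are shaping potentials [Ng *et al.*, 1999]. Skalse and Abate [2024] use such rewards to show that inverse reinforcement learning is sensitive to a misspecified discount factor. Equation (2) is a form of the performance difference identity [Kakade and Langford, 2002].

Some qualitative questions that quantify over policies are known to be hard. Examples are whether an MDP is unichain [Tsitsiklis, 2007] and whether a memoryless strategy can put two trace distributions at distance one [Kiefer and Tang, 2020]. We know of no earlier hardness result for bounds on planning loss. Our masks use the long-code encoding of labels [Bellare *et al.*, 1998], and Lemma 3 is the collision argument behind the leftover hash lemma [Impagliazzo *et al.*, 1989]. What we add is the accumulation of masks along a trajectory, which lets the value of the instance decide how long an action matters.

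## 7 Conclusions

Measured by its worst-case ratio, the action-variation bound can be improved by a factor of order $\min(H,1/\delta)\min(T,1/\delta)$. With unrestricted action sets, no polynomial-time transitions-only bound improves it by more than this order unless P = NP. Corollary 2 gives a corresponding limit on procedures that choose a horizon from the dynamics before the task is known.

Our reductions are polynomial for fixed horizons, with a degree that grows with $T$, so better ratios may be possible when the state space is small relative to the horizon. That regime, the exact constant in Corollary 1, and the exponent of $T$ for two actions remain open.

## A Proofs

### A.1 Proof of Proposition 1

Note that $B=(\beta-\gamma)\delta\cdot H_\delta T_\delta\Gamma$.

For the upper estimate, choose $s,a,b$ and $E\subseteq S$ with $(P_{s,a}-P_{s,b})\mathbf 1_E=\delta$. The vector $V=(I-\beta P^0)\mathbf 1_E$ takes values in $[-\beta,1]$. So every quantity $V(s')-\gamma P_{s',a'}V$ lies in $[-\beta-\gamma,\,1+\beta\gamma]$, an interval of length at most $4$. It follows that $(V+(\beta+\gamma)H)/4\in\mathcal V$. Adding a constant to $V$ does not change the objective in Definition 2, so $\chi\ge\delta/4$. Theorem 1 gives $\Lambda_\gamma(P)\ge(\beta-\gamma)\delta/4$.

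For the lower estimate, use four states. At $s_1$, action $a$ leads to $s_2$ with probability $\delta$ and to $s_3$ otherwise, while action $b$ leads to $s_3$. State $s_2$ always leads to $s_3$, and $s_3,s_4$ are absorbing. Since $s_2$ and $s_3$ have the same successor, $|V^*_\gamma(s_2)-V^*_\gamma(s_3)|\le1$ for every reward function. All policies have the same state distribution from time $2$ on. Lemma 1 therefore gives $\Lambda_\gamma(P)\le(\beta-\gamma)\delta$. □

The gap in this example does not come from replacing $\kappa_\gamma$ by $H$. Pay $1$ at $s_2$ and $s_4$, pay $\delta(\gamma+\beta)/2$ for $(s_1,b)$, and pay $0$ elsewhere. Then $\kappa_\gamma=H$, and the two optimal policies disagree at $s_1$.

### A.2 Proof of Lemma 4

Call the event in the definition of admissibility *exceptional*. By (3), it contributes less than $\zeta$ to each of $J_\lambda(\mathbf m)$ and $J_{\lambda'}(\mathbf m)$.

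(a) Outside the exceptional event, $m_t=1$ exactly for $t<k$, for some $1\le k\le L+1$. Since $r_t(1)-r_t(0)=d_t$, the $\lambda$-discounted return is
$$J_\lambda(\mathbf 0)+\sum_{t<k}\lambda^td_t=J_\lambda(\mathbf 0)-\frac{\lambda^k(1-\lambda^k)}{1-\lambda}-\zeta\le J_\lambda(\mathbf 0)-\zeta .$$
The right side is nonnegative because $r_0(0)=\lambda+\zeta$. Adding the exceptional contribution proves (a).

(b) Outside the exceptional event, $m_t\ne1$ for all $t$. Hence $J_{\lambda'}(\mathbf m)\le J_{\lambda'}(\mathbf 0)+\zeta$. By (3), truncating the series at $L$ costs at most $\zeta$, so
$$J_{\lambda'}(\mathbf 1)-J_{\lambda'}(\mathbf 0)=\sum_{t=0}^L(\lambda')^td_t\ge\frac1{1-\lambda'}-\frac{1+\lambda}{1-\lambda\lambda'}-2\zeta=\frac{\lambda'-\lambda}{(1-\lambda')(1-\lambda\lambda')}-2\zeta .\qquad\square$$

### A.3 Proof of Theorem 3

**Constants.** Put $\zeta=1/T$, $L=\lceil2T\ln T\rceil$, $q=\lfloor LT^2\rfloor+1$ and $\epsilon=T^{-2}$. Apply Fact 1 with $\eta=\epsilon^2/q$. Then $K=2^j$ with $1\le j=O(\log T)$. Let $\tau=\lceil\sqrt{jT}\,\rceil$.

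**Transitions.** The actions are $0$ and $1$. There are a root and an absorbing sink. For each record $(h,c)$ with $0\le|h|\le L$ and no blanks, there is a *waiting* state $(h,c)$. There are also *spelling* states $(h,c,x,u)$, where $x\in X$ and $u$ is a binary string of length less than $j$.

- At the root, action $i$ leads to the waiting state $(\emptyset,i)$.
- A waiting state stays in place with probability $1-1/\tau$. Otherwise it moves to $(h,c,x,\text{empty})$ for a fresh challenge $x$. The action is ignored.
- At a spelling state, the action is appended to $u$. When $u$ reaches length $j$ it names a label. The next state is then the waiting state obtained by masking $(h,c)$ at $x$ with that label, or the sink if $|h|=L$.

The size is polynomial for fixed $T$. *Round $t$* consists of the steps with $|h|=t$. Its duration $D$ is $j$ plus a geometric variable on $\{1,2,\dots\}$ with mean $\tau$. Under any policy, the durations are i.i.d. and independent of the sequence of distinct states visited.

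**Value 1.** Let $\lambda=\mathbb E\gamma^D$ and $\lambda'=\mathbb E\beta^D$. Since $\lambda<\lambda'\le\beta$, the conditions (3) hold. Pay $r_t(m(h,c))$ at every step of round $t$, and $0$ at the root and the sink.

By independence of the durations, a policy with message sequence $\mathbf m$ has values
$$\gamma H(1-\lambda)J_\lambda(\mathbf m)\qquad\text{and}\qquad\beta T(1-\lambda')J_{\lambda'}(\mathbf m)$$
at the root, under $\gamma$ and $\beta$ respectively. By Lemma 2, every such sequence is admissible, and both $\mathbf 0$ and $\mathbf 1$ are achievable. Lemma 4(a) shows that some $\gamma$-optimal policy plays $0$ at the root. Lemma 4(b) then gives
$$\Lambda_\gamma(P)\ge\beta\Big(T\,\frac{\lambda'-\lambda}{1-\lambda\lambda'}-3\Big).$$

We have $1-\lambda'\le\mathbb ED/T=(\tau+j)/T$. The geometric part of $D$ gives $\lambda\le\gamma H/(\tau+\gamma H)$, so $1-\lambda\ge\tau/(\tau+H)$. As $T\to\infty$, both $j/\tau$ and $\tau/T$ tend to $0$. Since $H\le T/2$, for $T\ge T_0$ we obtain
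$$\frac{1-\lambda'}{1-\lambda}\le\Big(1+\frac j\tau\Big)\frac{\tau+H}T\le\frac23 .$$
Thus $\lambda'-\lambda\ge\frac13(1-\lambda)$ and $1-\lambda\lambda'\le(1-\lambda)+(1-\lambda')\le\frac53(1-\lambda)$. It follows that $\Lambda_\gamma(P)\ge\beta(T/5-3)\ge T/6$ when $T_0$ is large enough.

**Value at most $\eta$.** Fix $R$, a start state $s$, a $\gamma$-optimal $\pi$, a $\beta$-optimal $\pi'$, and $V=V^*_\gamma$. The *position* of a state is root, sink, $(|h|,\text{waiting})$ or $(|h|,|u|)$. The position $p_k$ at time $k$ depends only on $s$ and the waiting times.

For each position $p$ reachable from $s$, let $\mu_p,\mu'_p$ be the laws of the state at that position under $\pi,\pi'$, and put $\Delta_p=(\mu'_p-\mu_p)V$. By Lemma 1 and independence of the waiting times, the loss at $s$ is at most
$$(\beta-\gamma)\sum_{k\ge1}\beta^{k-1}\,\mathbb E\,\Delta_{p_k}. \tag{6}$$
At the sink, $\Delta_p=0$. The other positions are of three kinds.

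*Initial positions.* These run from the position of $s$ up to and including the first waiting position reached, if there is one. Each is first reached at a deterministic time $k\le j$. The Bellman relations give
$$\gamma^k\mu'_pV\le V(s)\le k+\gamma^k\mu_pV .$$
If $H\ge2j$, then $\gamma^k\ge1-j/H\ge\frac12$, so $\Delta_p\le2j$. If $H<2j$, then $\Delta_p\le H<2j$. The expected time spent in these positions is at most $j+\tau$.

*Later waiting positions.* Each is entered through a spelling phase whose challenge is independent of the preceding record. Given that record, a policy spells a label that is a function of the challenge. The law of the list $h$ does not depend on the policy. By Lemma 3, $\mu_p$ and $\mu'_p$ are both within $\epsilon$ of one common law, so $\Delta_p\le2\epsilon H$.

*Later spelling positions.* Expand $V$ along $\pi$ until the next waiting position or the sink. This produces at most $j$ rewards, followed by a discounted value. The preceding argument also applies to the rule that follows $\pi'$ up to position $p$ and $\pi$ afterwards. Hence $\Delta_p\le j+2\epsilon H$. A later spelling phase begins at any given time with probability at most $1/\tau$, so $p_k$ is of this kind with probability at most $j/\tau$.

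Substituting these estimates in (6), and using $\beta-\gamma\le1/H$,
$$\Lambda_\gamma(P)\le\frac1H\Big(2j(j+\tau)+\frac{j^2T}\tau+2\epsilon HT\Big)=O\Big(\frac{\sqrt T(\log T)^{3/2}}H\Big).\qquad\square$$
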